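# Phantom epidemics in backward-forward inference: how far back must one look?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing policies on contact networks are driven by estimated infection probabilities. The backward-forward algorithm of Chen, Nikpey, Kim, Sarkar and Saeedi-Bidokhti computes these estimates by treating the node states $g$ days in the past as independent. We ask how large $g$ must be when the network is in fact healthy and every test is negative. For a spread with a latent state and no recovery, we prove that truncation can only overestimate infection, and that a short window makes the algorithm report 90% of the population as infected, whatever the testing policy. We determine the critical window on every vertex-transitive network of bounded degree. With $N$ nodes and $B$ tests a day, it is $\tau+\sqrt{N/\tau}/B$ up to a factor $N^{o(1)}$, where $\tau$ is an explicit detection time. For one test a day it is of order $N^{d/(2d+2)}$ on tori of dimension $d\ge2$, and $N^{1/2+o(1)}$ on vertex-transitive expanders. Below these values the estimates never converge to the truth. Finally, imposing independence on fixed dates instead of in a moving window reduces the window needed on such expanders to $O(\log N)$.

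## I. Introduction

We study how a public health authority should read a long run of negative tests. The exact posterior of a spread on $N$ nodes has exponentially many entries, so practical methods store one probability vector per node. Information about the distant past is then carried by a product distribution.

Chen et al. [1] build their exploitation and exploration policies on such a method. Test results are propagated $g$ days backward, and the node states on that day are taken to be independent [1, Assumption 1]. On a line, they prove that forward updating alone can leave an error of order $N$ forever, whereas $g=1$ and one test a day remove the error [1, Theorem 2]. They support the truncation by the expectation that a test says little about the remote past. Their line example, however, omits the latent state of their general model. We restore this state and ask: *how large must $g$ be for the algorithm to recognize a healthy network?*

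Repeated projection onto product distributions goes back to Boyen and Koller [2]. Error bounds that do not depend on the dimension are proved in [3], [4] under mixing or weak-dependence conditions. These do not cover a process with absorbing states and exact tests. For epidemics, [5] runs belief propagation in a 21-day window with a factorized prior at its start, and supports this choice by simulation. We know of no earlier result that determines how such a window must scale with the network.

Without observations, independence approximations are known to overestimate a spread [6], [7], and [8] analyzes the self-feedback that inflates mean-field predictions. It is also known that percolation clusters stay positively correlated when conditioned to avoid a set [9], [10]. Our first theorem adapts the lattice-condition method of [10] to compare two different filters after conditioning.

**Our Contributions.**

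- We show that, given negative tests, truncation errs in only one direction on every network (Theorem 1).
- We find the window below which every policy produces a *phantom epidemic* on a vertex-transitive network. Above it, a suitable policy keeps the total error at most $1/N$ (Theorem 2).
- We show that for any fixed $g$, convergence requires testing a constant fraction of the population every day, on every connected network of bounded degree. We also find the window needed for convergence on lines, tori and expanders (Theorem 3).
- We give a change to the algorithm that never looks further back, yet can need an exponentially shorter window (Theorem 4).

| Network | Avoiding a phantom | Converging to the truth | Avoiding a phantom, fixed dates |
|---|---|---|---|
| Line | $\Theta(N^{1/2})$ | $\Theta((N\log N)^{1/3})$ if $B\ge3$ | $\Theta(N^{1/2})$ |
| Torus, $d\ge2$ | $\Theta(N^{d/(2d+2)})$ | $\Theta(N^{d/(2d+2)})$ | $\Theta(N^{1/(d+1)})$ |
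| Vertex-transitive expander | $N^{1/2+o(1)}$ | $N^{1/2+o(1)}$ | $O(\log N)$ |

*Table I. The window $g$ required with a fixed daily budget $B$.*

## II. Modeling

The contact network is a fixed connected graph with $N\ge2$ nodes and degrees at most $\Delta$. A node is susceptible ($S$), latent ($L$) or infectious ($I$). It is *infected* if it is in state $L$ or $I$. Each day, an infectious node makes each susceptible neighbor latent with probability $\beta\in(0,1]$, and a latent node becomes infectious with probability $\lambda\in(0,1)$. All these trials are independent.

As in [1, Example 1], there is no recovery, and on day $0$ each node is independently infectious with probability $1/N$ and susceptible otherwise. On each day $t\ge1$, at most $B\le N$ nodes are tested. A test is positive exactly when the node is infectious.

The network is *healthy* if all nodes are susceptible. This has probability $(1-1/N)^N\ge1/4$, and we study the algorithm on this event. All results are then negative, so any policy reduces to a *schedule* of tests. Our lower bounds hold for every schedule, and hence for every adaptive or randomized policy.

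### A. The Truncated Filter

The filter maintains vectors $\underline w_i(t)=(w^{(i)}_S(t),w^{(i)}_L(t),w^{(i)}_I(t))$. For $t\le g$ they are the exact posterior marginals. For $t>g$ they are computed as follows.

1. Give the nodes independent states on day $t-g$, with laws $\underline w_i(t-g)$.
2. Run the spread through the *window* $(t-g,t]$, and condition on its tests being negative.
3. Return the marginals on day $t$.

Thus [1, Assumption 1] is the only approximation. We call Step 1 a *factorization*. For $g=1$ this is Algorithm 4 of [1]. Indeed, a test then depends only on the tested node's previous state and its own transition, so the backward step preserves independence.

### B. Phantom Epidemics

Write
$$x_i(t)=1-w_S^{(i)}(t),\qquad X(t)=\sum_i x_i(t).$$
The total $\ell_1$ distance from the true states is $2X(t)$. Let $x_i^*(t)$ be the exact posterior probability that $i$ is infected. Negative tests only make the healthy event more likely, so $x_i^*(t)\le3/4$.

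**Definition 1.** A schedule produces a *phantom epidemic* if $X(t)\ge0.9N$ for some $t$. It is *accurate* if $X(t)\le1/N$ for all $t>g$ and $X(t)\to0$.

Let $V(r)$ be the largest number of nodes in a ball of radius $r$, and put
$$\tau=\min\{r\in\mathbb N:\ BrV(r)\ge N\},\qquad \Gamma=\tau+\frac1B\sqrt{\frac N\tau}.\tag{1}$$
Informally, $\tau$ is the time that well-placed tests need to find an outbreak.

The positive constants $c,C$ may change from line to line. They depend only on $\beta,\lambda,\Delta$ and on any parameters declared fixed. The constant $g_0$ is sufficiently large in terms of $\beta,\lambda,\Delta$.

## III. The Cost of Truncation

### A. Direction of the Error

The estimate for day $t$ is obtained by exact filtering, interrupted by factorizations on days $t-g,t-2g,\dots$. One can equally factorize on any other set of days. We prove the following in Appendix A.

**Theorem 1.** *Adding factorization days can only increase $x_i(t)$. Adding negative tests can only decrease it. In particular, with superscripts denoting the window,*
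$$x_i^*(t)\le x_i^{kg}(t)\le x_i^{g}(t)\qquad\text{for all integers }k\ge1.$$

An accurate schedule therefore has $\sum_i|x_i(t)-x_i^*(t)|\le1/N$ at all times. During a phantom epidemic this sum is at least $0.15N$.

**Remark 1.** Every $g\le G$ has a multiple in $(G/2,G]$. To bound $X$ from below for all $g\le G$, it is thus enough to treat $g\in(G/2,G]$.

### B. Necessity of a Long Window

**Theorem 2.**

*(i) On every network, if $g\ge C(\sqrt{N/B}+\log N)$, some schedule is accurate.*

*(ii) For each fixed $\varepsilon>0$ there is a constant $K$ with the following property. Let the network be vertex-transitive. Put $F=K$ if $\tau\ge N^\varepsilon$, and $F=KN^{2\varepsilon}$ otherwise. If $g\le\Gamma/F$, every schedule produces a phantom epidemic. If $g\ge F\Gamma$, some schedule is accurate.*

*Roadmap of proof: The two terms of $\Gamma$ come from two mechanisms. If $g\ll\tau$, most of the network is far from all early tests. There, each factorization turns one unlikely cluster into many independent chances of infection.*

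*The second mechanism works even if $g\gg\tau$. Shortly before the detection time, the exact posterior allows one outbreak of size about $N/(B\tau)$. Factorization replaces it by that many independent seeds. The filter can explain all negative tests in a window by keeping the tested nodes latent, at a cost of $O(Bg^2)$ in log-likelihood. If this is much less than the number of seeds, the seeds survive and multiply.*

*For the upper bound, we divide the network into cells so that one negative test outweighs the belief in each cell. The details are in Appendices B–D.*

For $B=1$ we always have $\Gamma\ge N^{1/3}$. So the critical window of every vertex-transitive network lies between $N^{1/3-o(1)}$ and $C\sqrt N$. The planar torus attains the lower exponent. Cycles and expanders both attain the upper one, through different terms of (1).

### C. Persistence of the Error

A phantom epidemic might still disappear later. We now consider convergence, the criterion of [1, Theorem 2]. Let $M(r)$ be the largest number of nodes at pairwise distances greater than $r$. An *expander* has at least $h|A|$ edges leaving each set $A$ with $|A|\le N/2$, for a fixed $h>0$.

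**Theorem 3.**

*(i) On every network, if $g\ge g_0$ and $Bg^2\le cM(6g)\log g$, every schedule has $\limsup_tX(t)\ge cgM(6g)$. Hence, for each $g\ge1$, there is $c_g>0$ such that $B\le c_gN$ implies $\limsup_tX(t)\ge c_gN$.*

*In the next two parts, $B$ is fixed and $N$ is large.*

*(ii) On the line, if $g\le c(N\log N)^{1/3}$, every schedule has $\limsup_tX(t)\ge cN$. If $B\ge3$ and $g\ge C(N\log N)^{1/3}$, some schedule has $X(t)\to0$.*

*(iii) Every schedule has $\limsup_tX(t)\ge N/4$ on the torus $\mathbb Z_n^d$, with $d\ge2$ fixed, if $g\le cN^{d/(2d+2)}$. The same holds on a vertex-transitive expander if $g\le c\sqrt N/\log N$.*

*Roadmap of proof: A negative test never excludes latency. A window of tests therefore lowers the logarithm of a local belief by only $O(g)$, while an untested window raises it by about $\log g$. This gives (i). On the line, two tests confine the phantom while a third patrols the cleared part. On tori and expanders its boundary is too large to confine. See Appendix E.*

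Part (i) applies to the line of [1, Example 1] once a latent state with any $\lambda\in(0,1)$ is included. With $g=1$, the budget needed for convergence rises from one test a day to order $N$.

## IV. Factorizing on Fixed Dates

A moving window starts once on every day, including the day when factorization does the most harm. The *calendar filter* avoids this. It computes $\underline w_i(t)$ by the same three steps, but starts from the largest multiple of $g$ below $t$. Its window is never longer than $g$, and it agrees with the truncated filter on multiples of $g$.

**Theorem 4.** *Consider the calendar filter on a vertex-transitive network. If $g\ge C(\tau+\log N)$, some schedule is accurate. If $g\le c\tau/\log N$, every schedule produces a phantom epidemic. When $\tau\ge N^\varepsilon$ for a fixed $\varepsilon>0$, the latter holds for all $g\le c\tau$.*

The proof is in Appendix F. The second term of (1) has disappeared. On a vertex-transitive expander with a fixed budget, a calendar window of order $\log N$ succeeds, while a moving window of length $c\sqrt N/\log N$ fails under every policy.

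## V. Conclusions and Future Work

We determined how long a truncated filter's window must be to read negative tests correctly. With a latent state and a fixed budget, it is polynomial in $N$ on every vertex-transitive network of bounded degree. No balance of exploration and exploitation removes this requirement, but the choice of factorization dates can.

Two small gaps remain: a factor $\log N$ for expanders, and the convergence threshold on the line for $B\in\{1,2\}$. Histories with positive tests are a further direction, since our comparison argument uses negative tests only.

### A. Impact Statements

Our results assume a static network, exact tests, geometric latency and no recovery. They concern estimation on a healthy network, and do not bound the infections caused by a real outbreak. The filters perform exact inference within a window, so the upper bounds do not assert computational efficiency. Other windowed schemes, such as that of [5], need their own analysis.

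## Appendix A. Proof of Theorem 1

Throughout the appendices we generate the spread by independent coins. For each day, node $i$ owns a $\lambda$-coin, and one $\beta$-coin for transmission from each neighbor. The *data* of a node are its starting state and its coins. A *seed* is a node infected at the start. In the order $S<L<I$, the process is the maximum of the processes started from the individual seeds. Restricting it to an induced subgraph can only lower the states.

Give node $i$ two *marks*. The mark $(i,1)$ is occupied if $i$ is infected, and $(i,2)$ is occupied if $i$ is infectious. For a law $\mu$, let $h_\mu(A)$ be the probability that all marks in $A$ are vacant. All our laws give positive mass to the healthy state, so $h_\mu>0$. Write $\mu\preceq\nu$ if
$$\frac{h_\mu(A'\cup D)}{h_\mu(A')}\ge\frac{h_\nu(A\cup D)}{h_\nu(A)}\qquad\text{for all }A\subseteq A'\text{ and all }D.\tag{2}$$
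By the chain rule, it suffices to check (2) for $D=\{z\}$ with $z\notin A'$.

**Step 1: Product laws.** A product law $\nu$ satisfies $\nu\preceq\nu$. Only the marks at the node of $z$ matter, and the possible conditions there are the nested sets $\{S\}\subset\{S,L\}\subset\{S,L,I\}$. Shrinking the condition makes $z$ more likely to be vacant.

**Step 2: Factorization.** Let $\Pi\nu$ be the product of the marginals of $\nu$. If $z$ belongs to node $i$, replacing $\nu$ by $\Pi\nu$ in (2) amounts to keeping only the marks of $A$ at $i$. The same holds for $\mu$ and $A'$. So $\mu\preceq\nu$ implies both $\mu\preceq\Pi\nu$ and $\Pi\mu\preceq\Pi\nu$.

**Step 3: Tests.** Relation (2) is preserved if $\nu$ is conditioned on the vacancy of a set of marks, and $\mu$ on the vacancy of a superset.

**Step 4: One day of spread.** A mark $z$ is vacant tomorrow exactly when a random set $D_z$ is vacant today. The set $D_{(i,2)}$ contains $(i,2)$, and also $(i,1)$ if the $\lambda$-coin of $i$ succeeds. The set $D_{(i,1)}$ contains $(i,1)$, and also $(j,2)$ for each successful coin from a neighbor $j$.

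Let $k_A$ be the law of $\bigcup_{z\in A}D_z$. It is a product law whose inclusion probabilities increase with $A$. For $A\subseteq A'$, this fact and (2) give
$$k_A(D)k_{A'}(D')\le k_A(D\cap D')k_{A'}(D\cup D'),$$
$$h_\nu(D)h_\mu(D')\le h_\nu(D\cap D')h_\mu(D\cup D').$$

Holley's inequality [11], valid for nonnegative weights by [12], says that if $f(D)f'(D')\le f(D\cap D')f'(D\cup D')$ for all $D,D'$, then the laws proportional to $f$ and $f'$ have a coupling with $D\subseteq D'$. Apply it to $f=k_Ah_\nu$ and $f'=k_{A'}h_\mu$.

For $z\notin A'$, tomorrow's two sides of (2) are
$$\mathbb E\frac{h_\mu(D'\cup D_z)}{h_\mu(D')}\quad\text{and}\quad\mathbb E\frac{h_\nu(D\cup D_z)}{h_\nu(D)},$$
where $D_z$ is independent of $(D,D')$. By today's (2), the first is at least the second.

By induction, the filter with fewer factorizations and more tests stays below the other in the relation $\preceq$. Taking $A=A'=\varnothing$ and $D=\{(i,1)\}$ finishes the proof. ∎

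## Appendix B. Accurate Schedules

**Lemma 1.** *There are constants $\kappa\in(0,1)$ and $\alpha>0$ such that the following holds for every $n$. If a connected set $U$ has at most $\kappa n$ nodes and contains a seed, the process restricted to $U$ makes all of $U$ infectious within $\lceil n/2\rceil$ days, except with probability at most $e^{-\alpha n}$.*

*Proof.* Follow a spanning tree from the seed. The time is dominated by a sum of $2|U|$ independent geometric variables with parameter $\min(\beta,\lambda)$. An exponential moment bounds the failure probability by $e^{C|U|-cn}$. ∎

For an integer $\rho\ge1$, a *$\rho$-net* is a set of at most $B\rho$ nodes that comes within distance $2\rho$ of every node. A maximal set with pairwise distances greater than $2\rho$ has disjoint balls of radius $\rho$. It is therefore a $\rho$-net for $\rho=\lceil\sqrt{N/B}\rceil$ on any network, and for $\rho=\tau$ on a vertex-transitive one.

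Suppose that each node of a $\rho$-net is tested at least once in every $3\rho$ consecutive days. Apply Lemma 1 to a path from a seed to the net. For any nonhealthy starting state and any $n\ge C\rho$,
$$\Pr(\text{these tests stay negative for }n\text{ days})\le e^{-\alpha n}.\tag{3}$$

We write $o_i=x_i/(1-x_i)$ for the odds of infection, and $O=\sum_io_i\ge X$.

**Proposition 1.** *Suppose that a $\rho$-net exists. Let $T_0=\lceil C_1(\rho+\log N)\rceil$ for a large constant $C_1$, and let $\Lambda=\min\{V(T_0),T_0N/B\}$. If $g\ge C(T_0+\sqrt{\Lambda/B})$, some schedule is accurate.*

*Proof.* **Step 1: Bounding the exact posterior.** On days $0\bmod3$, cycle through the net. On days $1\bmod3$, test $B$ independent uniform nodes. Given these choices, let $b_j(s)$ be the prior probability that $j$ is infected on day $s$ and that all these tests up to day $s$ are negative.

We have $b_j(s)\le V(s)/N$. For $s\ge T_0$ we also have $b_j(s)\le1/N$, by (3).

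For $s\ge1$, let $Z$ be the number of infectious nodes on the last random-test day up to $s$. At most $(\Delta+1)^3Z$ nodes are infected on day $s$. Since $Z(1-Z/N)^B\le N/B$, the mean of $\sum_jb_j(s)$ over the random choices is at most $CN/B$. Fix choices with $\sum_{s\le T_0}\sum_jb_j(s)\le CT_0N/B$.

Give node $j$ the weight $q_j=4\sup_sb_j(s)\le4$. Then $\sum_jq_j\le C\Lambda$. The healthy event has probability at least $1/4$, so $o_j(s)\le q_j$ for $s\le g$, whatever is tested on the remaining days.

**Step 2: Cells.** Put $W=\alpha g/2$, and take a breadth-first spanning forest rooted at the net. While a tree weighs more than $W$, choose a deepest node whose subtree weighs more than $W$, and detach its heaviest child subtree. The detached weight lies between $(W-4)/\Delta$ and $W$.

This divides the network into connected cells of weight at most $W$ and diameter at most $4\rho$. Their number is at most $B\rho+C\Lambda/g\le B\lfloor g/6\rfloor$. On days $2\bmod3$, cycle through one representative of each cell. Every representative is then tested in the second half of every window.

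**Step 3: Contraction.** Consider a window starting on day $s$. Suppose that the odds in each cell sum to at most $W$, and that $O(s)\le4N$. By Lemma 1, a starting state with seeds in $k$ cells passes the tests with probability at most $e^{-2Wk}$, because different cells own different coins. The posterior odds of a nonhealthy network are therefore at most
$$\prod_{\text{cells }U}\Big[1+e^{-2W}\Big(\prod_{j\in U}(1+o_j(s))-1\Big)\Big]-1\le\exp\big(e^{-W}O(s)\big)-1\le2e^{-W}O(s).$$
Here we used $e^u-1\le ue^W$ for $0\le u\le W$, and $g\ge C\log N$.

The same quantity bounds the new odds of each node. Hence
$$O(s+g)\le2Ne^{-W}O(s)\le O(s)/(4N^2).$$
The hypotheses hold for $1\le s\le g$ by Steps 1 and 2, and afterwards by induction. So $O(t)\le1/N$ for $t>g$, and $O(t)\to0$. ∎

## Appendix C. Two Sources of Phantom Epidemics

In this appendix $g\ge g_0$.

### 1. Regions far from the tests

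Let $U$ be a connected set of $\lfloor\kappa g\rfloor$ nodes, and put $y(s)=1-\prod_{i\in U}(1-x_i(s))$. A window is *quiet* for $U$ if none of its tests is within distance $2g$ of $U$.

**Lemma 2.** *If $(s,s+g]$ is quiet for $U$, then:*

*(a) $x_i(s+g)\ge0.99y(s)$ for all $i\in U$, and $y(s+g)\ge\min\{0.99,\sqrt g\,y(s)\}$.*

*(b) $y(s+ng)\ge e^{-Cng}y(s)$ for all $n\ge1$, whatever the later tests.*

*Proof.* Within a window, a node's state depends only on data within distance $g$. The conditioning therefore has no effect on $U$. Lemma 1 gives the first claim of (a). It follows that $y(s+g)\ge1-e^{-0.99|U|y(s)}$, which gives the second claim by concavity.

For (b), let $a_i=w_L^{(i)}/(w_L^{(i)}+w_S^{(i)})\le x_i$. Choose $j\in U$ with $x_j(s)\ge y(s)/|U|$, and a neighbor $i\in U$. Suppose that $i$ is not infectious on day $s$. It ends the window latent if $j$ is a seed, the first $\lambda$-coin of $j$ succeeds, the next day's coin from $j$ to $i$ succeeds, and all $\lambda$-coins of $i$ fail. Hence
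$$a_i(s+g)\ge x_j(s)\lambda\beta(1-\lambda)^g\ge e^{-Cg}y(s).$$

Now take any window $(t,t+g]$. Let $E'$ be the event that the tests of the other nodes are negative when $i$ is deleted. This event is independent of the data of $i$. If $i$ is not infectious at the end, it has had no effect on the other nodes. So
$$a_i(t+g)\ge\frac{\Pr(E')\,w^{(i)}_L(t)(1-\lambda)^g}{\Pr(E')\,\big(w^{(i)}_L(t)+w^{(i)}_S(t)\big)}=(1-\lambda)^ga_i(t).$$
Iterating, and using $y\ge a_i$, proves (b). ∎

**Proposition 2.** *On any network, if $g_0\le g\le N$ and $g\log N/\log g\le c\tau$, every schedule produces a phantom epidemic on a day divisible by $g$.*

*Proof.* Put $T=g(\lceil2\log N/\log g\rceil+1)$. For small $c$ we have $T\le(\tau-1)/20$ and $3g\le\tau-1$. By the minimality of $\tau$, at most $BTV(3g)\le N/20$ nodes are within distance $3g$ of a test made by day $T$.

Every other node $i$ belongs to a set $U$ that is quiet in all these windows. Since $y(0)\ge1/N$, Lemma 2(a) gives $x_i(T)\ge0.98$. Thus $X(T)\ge0.95\cdot0.98N>0.9N$. ∎

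### 2. Seeds that outweigh the tests

Fix a window, and let $P$ be the product law of its data before conditioning. Let $E$ be the event that its tests are negative. Let $H_U$ be the event that the process restricted to $U$ infects all of $U$ by the end of the window. Write $\mathrm{kl}$ for binary relative entropy.

**Lemma 3.** *For disjoint sets $U$ containing no node tested in the window,*
$$\sum_U\mathrm{kl}\big(P(H_U\mid E),\,P(H_U)\big)\le Bg^2\log\frac1{1-\lambda}.$$

*Proof.* Let $Q$ be $P$ conditioned on no tested node being infectious at the start. Then $Q$ is a product law, $Q(H_U)=P(H_U)$, and $Q(\cdot\mid E)=P(\cdot\mid E)$.

Under $Q$, the event $E$ occurs if all $\lambda$-coins of the at most $Bg$ tested nodes fail. So $Q(E)\ge(1-\lambda)^{Bg^2}$. The relative entropy of $Q(\cdot\mid E)$ with respect to $Q$ equals $-\log Q(E)$. Relative entropy with respect to a product law is superadditive over disjoint sets of coordinates. Data processing on each $U$ completes the proof. ∎

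Every graph without isolated nodes can be partitioned into stars with at least two nodes, by taking a minimal edge cover. Put $\delta=1/(100(\Delta+1))$.

**Lemma 4.** *Suppose that on some day all but $\delta N$ nodes have $x_i\ge p_0$, where $p_0N\ge CBg^2$. Then a phantom epidemic occurs.*

*Proof.* Partition the network into stars. Call a star *$p$-good* if all its nodes have $x_i\ge p$. Initially, $p_0$-good stars cover at least $0.99N$ nodes.

Let $p\le0.95$. By Lemma 1, a $p$-good star $U$ has $P(H_U)\ge0.999(2p-p^2)\ge1.04p$. If it is not $1.02p$-good at the end of the window, then $P(H_U\mid E)<1.02p$. In that case it either contains a tested node or contributes at least $cp$ to the sum in Lemma 3, since $\mathrm{kl}(a,b)\ge(b-a)^2/(2b)$ for $a\le b$. So the stars that fail cover at most $CBg^2/p$ nodes.

Repeat with $p=p_0,\,1.02p_0,\dots$ until $p>0.95$. The losses form a geometric series with sum at most $CBg^2/p_0\le0.01N$. At the end, $X\ge0.95\cdot0.98N>0.9N$. ∎

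Let $\mathcal C_s$ be the infected set on day $s$ when the spread starts from one infectious node.

**Proposition 3.** *Let the network be vertex-transitive. Suppose that $s\le g$, that $Bsn\le\delta N/2$, and that*
$$m:=\mathbb E\big[|\mathcal C_s|\,1_{\{|\mathcal C_s|\le n\}}\big]\ge CBg^2.$$
*Then every schedule produces a phantom epidemic.*

*Proof.* Let $P_j$ be the law of the spread started from $j$. By transitivity, $\sum_jP_j(i\in\mathcal C_s,|\mathcal C_s|\le n)$ does not depend on $i$. Summing over $i$ shows that it equals $m$.

Let $Z$ be the set of nodes tested by day $s$, and put
$$\ell_i=\sum_jP_j\big(i\in\mathcal C_s,\ |\mathcal C_s|\le n,\ \mathcal C_s\cap Z\ne\varnothing\big).$$
A union bound over $Z$ gives $\sum_i\ell_i\le n|Z|m\le\delta Nm/2$. Hence all but $\delta N$ nodes have $\ell_i\le m/2$.

The prior probability that $j$ is the only seed is at least $1/(eN)$. A cluster that avoids $Z$ passes all tests, and the filter is exact on day $s$. So these nodes have $x_i(s)\ge m/(2eN)$, and Lemma 4 applies. ∎

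## Appendix D. Proof of Theorem 2

Part (i) is Proposition 1 with $\rho=\lceil\sqrt{N/B}\rceil$ and $\Lambda\le N$. For part (ii), we may assume that $N$ is large, by increasing $K$.

**Case 1: $\tau\ge N^\varepsilon$.** We use [13, Corollary 1.5]: for each $k\in\mathbb N$ there is $C_k$ such that, in a vertex-transitive graph, if $r\ge C_k$ and $V(r)\le r^{k+1}/C_k$, then $V(r')\le C_k(r'/r)^kV(r)$ for all $r'\ge r$.

With $k=\lceil2/\varepsilon\rceil$, this applies to every $r\ge N^{\varepsilon/2}$. Together with (1), it shows that $V(r)$ is of order $N/(B\tau)$ whenever $r$ is of order $\tau$. Proposition 1 with $\rho=\tau$ now gives an accurate schedule for $g\ge C\Gamma$.

Proposition 2 and Remark 1 give a phantom epidemic for all $g\le c\tau$. Next take $s=\lfloor\delta(\tau-1)/2\rfloor$ and $n=V(s)$ in Proposition 3. Then $Bsn\le\delta N/2$, and $|\mathcal C_s|\le n$ always holds. By Lemma 1,
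$$m\ge\tfrac12V(\lfloor\kappa s\rfloor-1)\ge cN/(B\tau).$$
Put $G=c\sqrt{N/\tau}/B$ with $c$ small. If $G\ge2\tau$, Proposition 3 and Remark 1 cover all $g\le G$, and $\Gamma\le CG$. Otherwise $\Gamma\le C\tau$, and the first bound suffices.

**Case 2: $\tau<N^\varepsilon$.** Proposition 1 with $\rho=\tau$ and $\Lambda\le T_0N/B$ gives the upper bound.

For the lower bound, let $s_0=\lceil C\tau\rceil$ with $C$ large, and put
$$n=\frac{\delta N}{2Bs_0},\qquad G=\frac{c\sqrt N}{B\tau}.$$
If $G<2\max(s_0,g_0)$, then $\Gamma\le C\tau^{3/2}<F$ and there is nothing to prove. Otherwise $1\le n\le V(\tau)/2$.

By Lemma 1, each node within distance $\tau$ of the seed is infected by day $s_0$ with probability at least $3/4$. So $|\mathcal C_{s_0}|\ge n$ with probability at least $1/2$. The cluster grows by a factor of at most $\Delta+1$ per day. Hence, for some deterministic $s\le s_0$,
$$\Pr\Big(\frac n{\Delta+1}\le|\mathcal C_s|\le n\Big)\ge\frac1{2(s_0+1)}.$$
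Thus $m\ge cN/(B\tau^2)$. Proposition 3 and Remark 1 give a phantom epidemic for all $g\le G$. Finally, $\Gamma\le C\sqrt\tau\,G\le FG$. ∎

For fixed $B$, the torus has $\tau=\Theta(N^{1/(d+1)})$, so $\Gamma=\Theta(N^{d/(2d+2)})$ when $d\ge2$. An expander has $\tau\le C\log N$, so Case 2 covers all $g\le c\sqrt N/\log N$. The line has $\tau=\Theta(\sqrt N)$, so Proposition 2 matches part (i).

## Appendix E. Proof of Theorem 3

### 1. Part (i)

Write $M=M(6g)$. The hypothesis gives $Bg\le M/2$. Take $M$ nodes at pairwise distances greater than $6g$, and a connected set of $\lfloor\kappa g\rfloor$ nodes containing each. A test is within distance $2g$ of at most one of these sets. So each window is quiet for all but $Bg$ of them. Keep the sets for which $(0,g]$ is quiet. There are at least $M/2$.

For one such set, put $\psi_k=\log^+(0.99/y(kg))$, so that $\psi_0\le\log N$. Index the window $(kg,(k+1)g]$ by $k$. For successive quiet indices $k<k'$, Lemma 2 gives
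$$\psi_{k'}\le\begin{cases}(\psi_k-\tfrac12\log g)^+,&k'=k+1,\\ \psi_k+Cg(k'-k-1),&k'>k+1.\end{cases}$$

Suppose that $n$ of the first $J$ windows are not quiet. At least $J-1-2n$ adjacent pairs $(k,k+1)$ are then both quiet. By telescoping, at most $C(\log N+gn)/\log g$ of these pairs have $\psi_{k+1}>0$. For each remaining pair, Lemma 2(a) gives $x_i((k+2)g)\ge0.98$ throughout the set.

The average of $n$ over the retained sets is at most $2BgJ/M$. By the hypothesis, the average number of remaining pairs is at least $J/2$ for large $J$. Therefore $J^{-1}\sum_{k\le J}X(kg)\ge cgM$ for all large $J$, which proves the first claim.

For a fixed $g$, pass to a multiple that is at least $g_0$ by Theorem 1, and use $M(r)\ge N/V(r)\ge N/(\Delta+1)^r$. ∎

### 2. Part (ii)

The lower bound follows from part (i), Remark 1 and $M(6g)\ge N/(6g+1)$. For the upper bound, number the nodes $1,\dots,N$ and write $X_n=\sum_{i\le n}x_i$.

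**Step 1: The patrol.** Put $r=\lfloor\kappa g\rfloor$ and $b=r\lfloor g/4\rfloor\ge2g$. The *posts* are the nodes $1,1+r,1+2r,\dots$. The *blocks* are
$$\mathcal J_m=((m-1)b,(m+1)b]\cap[1,N],\qquad0\le m\le\lceil N/b\rceil.$$
One daily test spends $2g$ days on each block in turn, cycling through its posts, and then starts again. A round lasts $Rg$ days, where $R\le C(1+N/g^2)$.

A window *guards* a block if it lies within the days spent on that block. A block has at most $g/2$ posts, so all of them are tested in the second half of such a window.

**Step 2: A linear bound.** Suppose that $X_n(s)\le1/2$, and that node $n+1$ is tested on day $s+g$ or $n=N$. We claim that for $i\le n$,
$$x_i(s+g)\le2\sum_{j\le n,\ |i-j|\le g}\phi_j\,x_j(s),\tag{4}$$
where $\phi_j=e^{-\alpha g}$ if the window guards a block containing $j$, and $\phi_j=1$ otherwise.

Let $E'$ be the event that the process restricted to $[n+1,N]$ passes the tests there. The event $E$ that all tests are negative implies $E'$. It also implies that $n+1$ is never infectious in the window. Conversely, $E'$ and the absence of seeds in $[1,n]$ imply $E$. So $P(E)\ge P(E')/2$.

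If $E$ occurs and $i$ is infected, some seed $j\le n$ reaches $i$ within $[1,n]$ without causing a positive test. This event is independent of $E'$. Its probability is at most $\phi_jx_j(s)$, by Lemma 1 applied to the path from $j$ to the nearest post at or to its left. This proves (4).

**Step 3: Holding a cleared interval.** Iterate (4) over $2R$ consecutive windows. The result is a sum over sequences of nodes that move by at most $g$ per window. These windows include a full round, so they guard $\mathcal J_0,\mathcal J_1,\dots$ at intervals of $2g$ days.

Let $j_m$ be the position of a sequence at the start of the window guarding $\mathcal J_m$. Take the first $m$ with $j_m\le(m+1)b$. If $m>0$, then $j_m>mb-2g\ge(m-1)b$. In either case $j_m\in\mathcal J_m$. So every sequence receives a factor $e^{-\alpha g}$, and
$$X_n(s+2Rg)\le(4g+2)^{2R}e^{-\alpha g}X_n(s)\le\tfrac12X_n(s).$$
The last inequality uses $g\ge C(N\log N)^{1/3}$.

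The iteration is valid if $X_n(s)\le\eta:=\frac12(4g+2)^{-2R}$. Thus, if $X_n\le\eta$ on $g$ consecutive days and $n+1$ is tested daily afterwards, or $n=N$, then $X_n(t)\to0$.

**Step 4: Advancing.** In *stage $n$*, the other two daily tests go to nodes $n+1$ and $n+2$, where these exist. Suppose that $n<N$, and that $X_n(t)\to0$ if this stage continues forever.

On $E$, node $n+1$ can end a window infected only if it stays latent throughout, or if it starts susceptible and $[1,n]$ has a seed. Factor out the process restricted to $[n+2,N]$, as in Step 2. For large $s$ this gives
$$o_{n+1}(s+g)\le\frac{(1-\lambda)^go_{n+1}(s)+X_n(s)}{1-X_n(s)}.$$
So $X_{n+1}(t)\to0$ as well. Wait until $X_{n+1}\le\eta$ on $g$ consecutive days, and begin stage $n+1$. By Step 3, our supposition now holds for $n+1$. It is trivial for $n=0$, so we reach stage $N$ and obtain $X(t)\to0$. ∎

### 3. Part (iii)

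By Remark 1, take $g$ within a factor $2$ of the stated bound. Call a node *lit* if both it and some neighbor have infection estimate at least $1/2$. Let $A$ be the lit set.

By Appendix D, $X\ge0.9N$ on some day. At most $0.2N$ nodes then have $x_i<1/2$. Since the network is regular, at most $0.2N$ further nodes have only such neighbors. So $|A|\ge N/2$. We show that each window preserves this inequality, which gives $X\ge N/4$ every $g$ days.

Let $U$ be connected, with $|U|\le\kappa g$ and $k=|U\cap A|\ge2$. By Lemma 1,
$$1-P(H_U)\le2^{-k}+e^{-\alpha g}\le\min\{1/3,e^{-ck}\}.$$
If $U$ is not entirely lit at the end of the window, then $P(H_U\mid E)<1/2$. So $U$ contains a tested node or contributes at least $ck$ in Lemma 3. For any disjoint family of such sets,
$$\sum_{U\text{ not entirely lit afterwards}}|U\cap A|\le CBg^2.\tag{5}$$

Apply (5) to a partition of $A$ into stars. At most $CBg^2\le N/6$ nodes cease to be lit, which settles the case $|A|>2N/3$.

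If $N/2\le|A|\le2N/3$, it suffices to find disjoint sets $U$ as above with
$$\sum_U\min\{|U\cap A|,|U\setminus A|\}\ge2CBg^2.\tag{6}$$
By (5), at least $CBg^2$ new nodes then become lit, which makes up for the loss.

On an expander, at least $cN$ edges leave $A$. Each extends to a three-node path with two lit nodes. Bounded degree lets us choose $cN$ disjoint such paths. Since $g^2=o(N)$, (6) follows.

On the torus, apply the Efron–Stein inequality to $1_A$, whose variance is at least $2/9$. In some coordinate direction, at least $cn^{d-1}$ of the parallel cycles have lit density in $[c,1-c]$. Slide an arc of $\ell=\min\{n,\lfloor\kappa g\rfloor\}$ nodes around each such cycle. Its lit count changes by at most one per step, so some arc has a count within one of the average. These arcs make the sum in (6) at least $c\min\{N,n^{d-1}g\}$. This exceeds $2CBg^2$, since $g=o(\sqrt N)$ and $n^{d-1}\ge\sqrt N$. ∎

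## Appendix F. Proof of Theorem 4

The two filters agree on multiples of $g$. The lower bounds therefore follow from Proposition 2, Theorem 1 and Remark 1.

For the upper bound, cycle through a $\rho$-net with $\rho=\tau$. The filter is exact up to day $g$, so (3) gives $O(g)\le4Ne^{-\alpha g}\le1/(2N^2)$.

Suppose that $O(kg)\le1$. After factorization, the odds of a nonhealthy network are $\prod_i(1+o_i(kg))-1\le2O(kg)$. Negative tests cannot increase these odds. By (3), a full window multiplies them by at most $e^{-\alpha g}$. Hence, for $kg<t\le(k+1)g$,
$$X(t)\le2N\,O(kg),\qquad O((k+1)g)\le2Ne^{-\alpha g}O(kg)\le\tfrac12O(kg).$$
So $X(t)\le1/N$ for all $t>g$, and $X(t)\to0$. The same proof with $\rho=\lceil\sqrt{N/B}\rceil$ gives the entry for the line in Table I. ∎
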